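# Event Forcing at Finite Gain: A Converse Barrier Theorem and an Equivalence with Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervisory control with event forcing assumes that a forced event always preempts its competitors. This paper studies forcing that only raises the rate of an event. The plant is a fully observed finite automaton running in continuous time. Its rates are uncertain, and their bounds scale as integer powers of a parameter $\lambda$. We introduce combinatorial barrier functions, called ladders, and prove a converse theorem for them. If $\kappa$ is the highest level that a ladder certifies, then the least worst-case probability of blocking is $\lambda^{-\kappa}$, up to a factor that is exponential in the number of states and independent of $\lambda$. One state-feedback supervisor attains this bound for all $\lambda$. With exponents written in unary, computing $\kappa$ is polynomial-time equivalent to solving parity games, and so takes quasi-polynomial time. Hardness holds with three time scales and rates that may vanish, on plants for which ideal forcing succeeds. The theory also yields the critical actuator speed and the optimal order of stabilization.

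**Index Terms.** Discrete event systems, forcible events, barrier functions, time scales, stability, parity games.

## I. Introduction

A supervisor in the sense of Ramadge and Wonham [1] acts by disabling events. Reniers and Cai [2] add the ability to force an event and thereby preempt uncontrollable ones. They characterize the achievable behaviors by forcible-controllability and compute a maximally permissive nonblocking supervisor. They close by asking how forcing relates to continuous-time control, in particular to reachability, stability and control barriers.

An input of bounded size can make an event fast, but the event still races against the plant and sometimes loses. Whether this matters depends on how many lost races can be survived, and on how many races are run while the system waits for a slow event. Ideal preemption records neither quantity. In this paper we determine what a given actuator speed achieves, which supervisor achieves it, and how hard that supervisor is to find.

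In [3], forced events were introduced for untimed systems, and in [4] they preempt the tick of a clock. In [5], the existence theory of [2] is extended to forcing under partial observation. Preemption is certain in all these works.

In [6], supermartingales serve as barrier certificates for stochastic systems; see [7] for control barrier functions. Our sufficiency proof uses this standard argument. The difference is that our certificate is a finite combinatorial object, valid for all values of $\lambda$ at once.

In [8], Markov chains with rates of different orders are analyzed through sums over graphs. Controlled chains with several time scales are treated in [9], and the sensitivity of stochastic games to their transition probabilities in [10]. The existence of an exponent is to be expected from these works. Our concern is to certify and compute it when a supervisor and a disturbance both make choices. The direct method is to solve a simple stochastic game [11].

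In [12], parity games are reduced to simple stochastic games by small probabilities of absorption. Our hardness proof adapts that idea. Our main reduction goes in the opposite direction and is, to our knowledge, new. It builds on the progress measures of [14] and on the gadget of [13], in which a player announces a priority. That gadget decides almost-sure winning, where the sizes of probabilities play no role. Here the announced priority is shifted by the exponents of the rates.

In [15], controllers maximize the number of disturbances that they survive. Our special case with two time scales has that form.

The contributions are as follows. All concern finite, fully observed plants.

1. We prove that ladders characterize the optimal probability of blocking up to a factor independent of $\lambda$, and that one ladder is optimal at all states (Theorems 1 and 2).
2. We prove that, for exponents in unary, computing the optimal exponent and a supervisor is polynomial-time equivalent to solving parity games (Theorems 3–5). The same holds for approximating the value of a stopping simple stochastic game with $n$ vertices and binary-encoded probabilities within a factor $2\cdot16^n$ (Corollary 1).
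3. We recover forcible-controllability as the first level of the theory when all spontaneous rates are of order one (Theorem 6).
4. We compute the critical speed of equally fast actuators (Theorem 7) and the optimal order of the long-run time spent outside a target set (Theorem 8).

*Structure of the paper.* Section II formulates the problem. Section III introduces ladders, and Section IV shows that an optimal one exists. Section V treats synthesis and its complexity. Section VI covers ideal forcing, critical gain and stability. Section VII gives a case study and Section VIII concludes.

## II. Forcing Supervisory Control at Finite Gain

The plant is a deterministic finite automaton $P=(Q,\Sigma,\delta,q_0,Q_m)$ with uncontrollable events $\Sigma_u$ and forcible events $\Sigma_f$. Write $q\sigma=\delta(q,\sigma)$ and $n=|Q|$. Let $\Delta\ge1$ bound the number of events eligible at a state.

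A run ends when its task is complete, so marker states have no outgoing transitions. We assume $Q_m\neq\varnothing$ and $q_0\notin Q_m$. As in [2], the specification is part of the plant: a violation leads to a state from which $Q_m$ is unreachable.

Each event has rate bounds $0\le a_\sigma\le b_\sigma$ and a gain $c_\sigma$, which is positive for forcible events and zero otherwise. An eligible event occurs at rate
$$e_\sigma\,(w_\sigma+u_\sigma c_\sigma).$$
A *supervisor* chooses $e_\sigma\in\{0,1\}$ and $u_\sigma\in[0,1]$, with $e_\sigma=1$ on $\Sigma_u$. A *disturbance* chooses $w_\sigma\in[a_\sigma,b_\sigma]$. Both may depend measurably on the timed past, and the disturbance also sees the supervisor's current choice.

**Definition 1 (Risk).** Let $\tau$ be the time at which $Q_m$ is reached. The *risk* of a supervisor $V$ at $q$, and the optimal risk, are
$$\varphi_V(q)=\sup_D\Pr\nolimits_q^{V,D}[\tau=\infty],\qquad \varphi(q)=\inf_V\varphi_V(q),$$
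where $D$ ranges over disturbances.

Risk covers violation of the specification, deadlock and livelock. Safety over an exponentially distributed mission time is a special case: add an event that ends the mission to every safe state.

Two rates of an event matter. When the supervisor opposes $\sigma$, the disturbance can impose the rate $\alpha_\sigma$, equal to $b_\sigma$ on $\Sigma_u$ and to $0$ elsewhere. When the supervisor favors $\sigma$, it can guarantee the rate $\beta_\sigma=a_\sigma+c_\sigma$.

Time scales are described by numbers $\lambda>1$ and $K\ge1$. Each nonzero rate $z\in\{a_\sigma,b_\sigma,\beta_\sigma\}$ has an integer *exponent* $\operatorname{ord}z$ with
$$\lambda^{\operatorname{ord}z}\le z\le K\lambda^{\operatorname{ord}z},$$
and $\operatorname{ord}0=-\infty$. We require $\operatorname{ord}a_\sigma\le\operatorname{ord}b_\sigma$ and $\operatorname{ord}a_\sigma\le\operatorname{ord}\beta_\sigma$, the latter with equality if $\sigma$ is not forcible. Put
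$$r^+(\sigma)=\operatorname{ord}\alpha_\sigma,\qquad r^-(\sigma)=\operatorname{ord}\beta_\sigma,\qquad A=4K\Delta .$$
Let the integer $R\ge1$ bound the absolute values of the finite exponents. In asymptotic statements, $\lambda\to\infty$ while the automaton, the exponents and $K$ stay fixed.

**Problem 1 (Forcing at finite gain).** Given the automaton and the exponents, find the order of $\varphi$ as a power of $\lambda$, and a supervisor whose risk has that order.

The *drift* of a function $x:Q\to\mathbb R$ at $q$ is the sum, over eligible $\sigma$, of the rate of $\sigma$ times $x(q\sigma)-x(q)$. Rates are bounded, so Dynkin's formula holds: $x(q_t)$ minus its integrated drift is a martingale. Define
$$Hx(q)=\sum_{\sigma\text{ eligible}}\Big(\alpha_\sigma\,[x(q\sigma)-x(q)]_+-\beta_\sigma\,[x(q)-x(q\sigma)]_+\Big),$$
where $[z]_+=\max(z,0)$.

The *greedy supervisor* for $x$ enables and fully forces the events that decrease $x$. It forces no other event and disables all other controllable events. The *greedy disturbance* for $x$ chooses $b_\sigma$ for events that increase $x$, and $a_\sigma$ otherwise.

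**Fact 1.**

1. Under the greedy supervisor, the drift of $x$ is at most $Hx$ for every disturbance.
2. Under the greedy disturbance, it is at least $Hx$ for every supervisor.
3. Let $\theta\ge0$ and $\Lambda>\theta+\sum_\sigma(\alpha_\sigma+\beta_\sigma)$. The map $x\mapsto x+(Hx-\theta x)/\Lambda$ is monotone and has Lipschitz constant $1-\theta/\Lambda$ in the maximum norm.

*Proof.* The first two statements hold term by term. In the third, every coordinate is piecewise linear with nonnegative slopes that sum to $1-\theta/\Lambda$. ∎

## III. Ladders

Consider a surjective *rank* function $\rho:Q\to\{0,\dots,m\}$ with $\rho^{-1}(0)=Q_m$. Step $i$ lies between ranks $i-1$ and $i$ and has an integer *height* $h_i$. For states of different ranks, let $h(q,q')$ be the largest height of a step between their ranks. The *level* of a state is
$$\ell(q)=-\max\{h_i: 1\le i\le\rho(q)\},$$
with $\ell=\infty$ on $Q_m$.

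**Definition 2 (Ladder).** Ranks and heights form a *ladder* if every unmarked state $q$ of positive level has an eligible event $\sigma$, its *witness*, such that $\rho(q\sigma)<\rho(q)$, $r^-(\sigma)>-\infty$, and
$$r^-(\sigma)+h(q,q\sigma)\ \ge\ r^+(\sigma')+h(q,q\sigma')\tag{1}$$
for every eligible $\sigma'$ with $\rho(q\sigma')>\rho(q)$.

In words, step $i$ stands for an increment of order $\lambda^{h_i}$ in a barrier function. Condition (1) asks for one guaranteed downward flow whose order matches or exceeds that of every upward flow. Heights need not increase with rank.

A supervisor *follows* a ladder if, at each unmarked state of positive level, it

- enables the witness and applies full gain to it,
- disables the controllable events that raise the rank, and
- forces no event that raises the rank.

All other choices are free. In particular, a ladder can be followed by state feedback that forces at most one event at a time, as an implementation must [2, Remark 1].

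Let $\kappa(q)$ be the supremum of $\ell(q)$ over all ladders. A single step of height $0$ is a ladder, so $\kappa\ge0$. The function $\kappa$ depends only on the automaton and the exponents.

**Theorem 1 (Converse barrier theorem).** For every $\lambda>1$, all rates with the given exponents, and every state $q$,
$$A^{-n}\lambda^{-\kappa(q)}\le\varphi(q)\le A^{n}\lambda^{-\kappa(q)},$$
where $\lambda^{-\infty}=0$. More precisely:

1. If $V$ follows a ladder, then $\varphi_V\le A^n\lambda^{-\ell}$ at all states.
2. For every $\eta>0$ there is a ladder with $\lambda^{-\ell}\le A^n(\varphi+\eta)$ at all states.

*Proof.* The displayed bounds follow from the two statements.

*(Sufficiency)* Define
$$x(q)=\sum_{i=1}^{\rho(q)}A^{m-i}\lambda^{h_i}.$$
Then $x=0$ on $Q_m$, $x\ge1$ wherever $\ell\le0$, and $x\le A^n\lambda^{-\ell}$ everywhere.

Let $q$ be unmarked and of positive level, with rank $s$ and witness $\sigma$. Put $F=A^{m-s}\lambda^{r^-(\sigma)+h(q,q\sigma)}$. The witness contributes at most $-F$ to the drift. An event $\sigma'$ that raises the rank has rate at most $\alpha_{\sigma'}$. By (1), it contributes at most
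$$K\lambda^{r^+(\sigma')+h(q,q\sigma')}\sum_{i>s}A^{m-i}\le\frac{2K}{A}F=\frac{F}{2\Delta}.$$
The remaining events contribute nothing positive. The drift is therefore at most $-F/2$.

By Dynkin's formula, the process almost surely reaches either $Q_m$ or a state with $\ell\le0$, and the latter comes first with probability at most $x(q)$. This proves statement 1.

*(Necessity)* We first construct a real barrier function. For $\theta>0$, consider the equations
$$x=0\ \text{ on }Q_m,\qquad Hx+\theta(1-x)=0\ \text{ on }Q\setminus Q_m.\tag{2}$$
By Fact 1, they are the fixed-point equations of a monotone contraction of $[0,1]^Q$. Let $x_\theta$ be the solution. It is positive outside $Q_m$, because $x_\theta(q)=0$ implies $Hx_\theta(q)\ge0$.

There are finitely many greedy disturbances. Hence one disturbance $D$ is greedy for $x_\theta$ along a sequence $\theta\to0$. Under $D$ and any supervisor $V$, the drift of $1-x_\theta$ is at most $\theta(1-x_\theta)$ before time $\tau$. So $e^{-\theta t}(1-x_\theta(q_t))$, stopped at $\tau$, is a supermartingale, and
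$$x_\theta(q)\le1-\mathbb E_q^{V,D}[e^{-\theta\tau}].$$
As $\theta\to0$, the right side tends to $\Pr_q^{V,D}[\tau=\infty]\le\varphi_V(q)$. Since $V$ is arbitrary and $Q$ is finite, some $x=x_\theta$ satisfies $x\le\varphi+\eta$ everywhere.

We now round $x$ to a ladder. Let $0=v_0<\dots<v_m$ be its distinct values, and give rank $i$ to the states of value $v_i$. Put
$$\gamma_i=A^{m-i+1}(v_i-v_{i-1}),\qquad h_i=\lfloor\log_\lambda\gamma_i\rfloor .$$
Then $\lambda^{-\ell(q)}\le A^nx(q)$, which is the required bound. It remains to find witnesses. Summing a geometric series gives, for $s'<s$,
$$v_s-v_{s'}\le2A^{-(m-s+1)}\max_{s'<i\le s}\gamma_i.\tag{3}$$

Let $q$ be unmarked, of rank $s$ and positive level. All $\gamma_i$ with $i\le s$ are below $1$, so $x(q)<1$ by (3). Hence $Hx(q)<0$ by (2). Choose $\sigma$ to maximize $\beta_\sigma(x(q)-x(q\sigma))$. The maximum is positive, so $\sigma$ lowers the rank and $r^-(\sigma)>-\infty$. Among the steps that $\sigma$ crosses, let $i$ have the largest $\gamma_i$.

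Let $\sigma'$ raise the rank and cross step $i'$. Since $i'>s$,
$$
\begin{aligned}
\lambda^{r^+(\sigma')}A^{-(m-s)}\gamma_{i'}
&\le\alpha_{\sigma'}\big(x(q\sigma')-x(q)\big)\\
&\le\Delta\,\beta_\sigma\big(x(q)-x(q\sigma)\big)\\
&\le2K\Delta\,\lambda^{r^-(\sigma)}A^{-(m-s+1)}\gamma_i .
\end{aligned}
$$
The second inequality uses $Hx(q)<0$, and the third uses (3). Thus $\lambda^{r^+(\sigma')}\gamma_{i'}\le\lambda^{r^-(\sigma)}\gamma_i$. Taking logarithms and rounding down gives $r^+(\sigma')+h_{i'}\le r^-(\sigma)+h_i$. This proves (1). ∎

**Remark 1.** A factor exponential in $n$ cannot be avoided. A plant that fails only after losing $n-2$ fair races in succession has $\kappa(q_0)=0$ and risk $2^{-(n-2)}$.

## IV. Optimal Ladders

Theorem 1 leaves open whether different states need different ladders, and how large the heights can be. Put
$$\bar k=2nR+1,\qquad N=\bar k+2nR .$$

**Proposition 1.** Consider any ladder.

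1. If $\ell(q)\ge\bar k$, then $\kappa(q)=\infty$, and every supervisor that follows the ladder has risk $0$ at $q$.
2. There is a ladder with the same values of $\min(\ell,\bar k)$ whose heights are all at least $-N$.

*Proof.* Let $y<y'\le0$ be integers with $y'-y>2R$ and no height strictly between them. Shift all heights that are at most $y$ by a common integer, keeping them at most $y'-2R$. This preserves the order of the heights and the set of states of positive level.

It also preserves (1). Only the case $r^+(\sigma')>-\infty$ needs checking. If both heights in (1) move, or neither does, nothing changes. If only $h(q,q\sigma')$ moves, it stays at least $2R$ below $h(q,q\sigma)$, which suffices. The remaining case cannot occur, because (1) implies $h(q,q\sigma)\ge h(q,q\sigma')-2R$.

For statement 1, let $q$ be unmarked. The heights together with $0$ take at most $n$ values, one of which is $-\ell(q)<-2nR$. So two consecutive values between $-\ell(q)$ and $0$ differ by more than $2R$. Shifting downward makes $\ell(q)$ arbitrarily large without changing ranks or witnesses. Now apply Theorem 1.

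For statement 2, consider $-\bar k$ together with the heights below it. Shift upward until consecutive values differ by at most $2R$. ∎

Call a ladder *optimal* if $\ell\ge\min(\kappa,\bar k)$ at all states.

**Theorem 2.** An optimal ladder exists. Every supervisor $V$ that follows it satisfies
$$\varphi_V\le A^n\lambda^{-\kappa}\le A^{2n}\varphi$$
at all states, for every $\lambda>1$ and all rates with the given exponents.

*Proof.* Ladders depend only on the automaton and the exponents, so we may choose the rates. Take $K=2$ and $\lambda>2A^{2n}$, and let the nonzero $a_\sigma,b_\sigma,c_\sigma$ be the appropriate powers of $\lambda$. Theorem 1 with $\eta=A^n\lambda^{-\bar k}$ gives a ladder with
$$\lambda^{-\ell}\le2A^{2n}\lambda^{-\min(\kappa,\bar k)}<\lambda^{1-\min(\kappa,\bar k)}.$$
Finite levels are integers, so this ladder is optimal. The bound on $\varphi_V$ follows from Theorem 1 where $\kappa<\bar k$, and from Proposition 1 elsewhere. ∎

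## V. Synthesizing an Optimal Supervisor

A *parity game* is played by Even and Odd on a finite graph whose moves carry nonnegative integer priorities. The owner of the current position chooses the next move. Even wins if the highest priority that occurs infinitely often is even. From every position, one player has a winning strategy that depends only on the current position [16]. The winner of a game of size $s$ can be found in time $s^{O(\log s)}$ [17].

A *demand* is a function $k:Q\setminus Q_m\to\{0,\dots,\bar k\}$. We define a game $\Gamma(k)$ with priorities
$${\downarrow}j=2(j+N+2R)+1,\qquad {\uparrow}j=2(j+N+2R)+2 .$$
Thus ${\downarrow}j$ is odd, ${\uparrow}j$ is even, and ${\downarrow}j<{\uparrow}j<{\downarrow}(j+1)$.

Even owns the unmarked states. Odd owns a position $\top$, with which all marker states are identified. Odd also owns the triples $(q,\sigma,j)$ in which $\sigma$ is eligible at $q$, $r^-(\sigma)>-\infty$, and $-N\le j\le-1$. The moves are as follows.

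| From | To | Priority |
|---|---|---|
| $q$ | $\top$ (Even *resigns*) | ${\downarrow}0$ |
| $q$ | $(q,\sigma,j)$ | $0$ |
| $(q,\sigma,j)$ | $q\sigma$ | ${\downarrow}j$ |
| $(q,\sigma,j)$ | $q\sigma'$, for eligible $\sigma'$ with $r^+(\sigma')>-\infty$ | ${\uparrow}(j+r^-(\sigma)-r^+(\sigma'))$ |
| $\top$ | $q$, if $k(q)\ge1$ | ${\uparrow}(-k(q))$ |
| $\top$ | $\top$ | $0$ |

In words, Even announces a witness and a height. Priority ${\downarrow}j$ claims that the move descends a step of height at least $j$. Priority ${\uparrow}j$ claims that it ascends no step higher than $j$.

**Algorithm 1 (Synthesis at finite gain).**

*Input:* the plant automaton and the exponents. *Output:* $\kappa$ and a state-feedback supervisor.

1. For each unmarked $q$, find the largest $k^*(q)\le\bar k$ such that Even wins from $\top$ when the demand is $k^*(q)$ at $q$ and $0$ elsewhere.
2. Output $\kappa(q)=k^*(q)$ if $k^*(q)<\bar k$, and $\kappa(q)=\infty$ otherwise.
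3. Compute a positional winning strategy for Even in $\Gamma(k^*)$.
4. Convert it to a ladder as in the proof below, and output a state-feedback supervisor that follows this ladder.

**Theorem 3 (Correctness).** Even wins $\Gamma(k)$ from $\top$ if and only if some ladder has $\ell\ge k$ at all unmarked states. Consequently, Algorithm 1 computes $\kappa$ and a supervisor with the guarantee of Theorem 2.

*Proof.* *(From a ladder to a strategy)* By Proposition 1, assume that all heights are at least $-N$. Even resigns where $\ell\le0$. Elsewhere she announces the witness $\sigma$ and $j=h(q,q\sigma)$, which lies in $[-N,-1]$. By (1) and $\ell\ge k$, the claim attached to every priority is then true.

Suppose that the highest priority occurring infinitely often in a play is ${\downarrow}j$. Count the steps of height at least $j$ below the current state. From some point on, every priority ${\uparrow}j'$ has $j'<j$, so the count never increases. It decreases at every move of priority ${\downarrow}j$, which is impossible. Hence Even wins.

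*(From a strategy to a ladder)* Fix a positional winning strategy, and restrict the game to the positions reachable from $\top$ under it. For a position $v$ and $-N\le j\le0$, let $\mu_j(v)$ be the largest number of moves of priority ${\downarrow}j$ on a path from $v$ with no higher priority. It is finite, because no cycle has an odd highest priority. This is the progress measure of [14].

Compare the vectors $\mu=(\mu_0,\mu_{-1},\dots,\mu_{-N})$ lexicographically. Prefixing a move to a path shows three properties:

- a move of priority $0$ does not increase $\mu$;
- a move of priority ${\uparrow}j$ does not increase the part of $\mu$ with indices above $j$;
- a move of priority ${\downarrow}j$ strictly decreases the part with indices at least $j$.

Each reachable unmarked state therefore has a larger vector than $\top$ or than another reachable state. So $\top$ has the unique least vector among the states.

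Rank the reachable states by their vectors. Give each step, as its height, the highest index at which the two adjacent vectors differ. Since the order is lexicographic, $h(q,q')$ is the highest index at which $\mu(q)$ and $\mu(q')$ differ. Put the unreachable states, if any, at one further rank above a step of height $0$.

Unreachable states and resigning states have level $0$. At any other unmarked state $q$, the strategy announces some $(\sigma,j)$. By the three properties, $\sigma$ lowers the rank and $h(q,q\sigma)\ge j$.

Let $\sigma'$ raise the rank, with $r^+(\sigma')>-\infty$. Then $\mu(q)$ and $\mu(q\sigma')$ agree at all indices above $j+r^-(\sigma)-r^+(\sigma')$. Hence
$$r^+(\sigma')+h(q,q\sigma')\le r^-(\sigma)+j\le r^-(\sigma)+h(q,q\sigma),$$
which is (1). Likewise, if $k(q)\ge1$, then $\mu(q)$ and $\mu(\top)$ agree above index $-k(q)$, so $\ell(q)\ge k(q)$. No height is positive, so the demands equal to $0$ are met as well.

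The last assertion follows from Proposition 1 and Theorem 2. ∎

**Theorem 4 (Complexity).** With exponents in unary, deciding $\kappa(q_0)\ge k$ reduces in polynomial time to one parity game. Algorithm 1 runs in polynomial time with an oracle for parity games, and in quasi-polynomial time without one.

*Proof.* By Proposition 1, a demand above $\bar k$ may be replaced by $\bar k$. Each game has $O(n^2\Delta R)$ positions and $O(nR)$ priorities. Step 1 solves $O(n^2R)$ games. A positional strategy is found by deleting moves of Even one at a time while she still wins. Each $\mu_j$ is a longest-path value in a graph without positive cycles. Finally, apply [17]. ∎

The use of parity games cannot be avoided.

**Theorem 5 (Hardness).** Solving parity games reduces in polynomial time to deciding $\kappa(q_0)\ge1$, that is, whether $\varphi(q_0)\to0$. This holds with one forcible event, of gain $\lambda$, when every other event has rate $1/\lambda$, rate $1$, or an uncertain rate in $[0,1]$. The plants can be chosen so that ideal preemption would give risk $0$.

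*Proof.* We use the equivalent convention in which vertices carry priorities $p(v)\ge1$ and the *least* priority occurring infinitely often decides. Priorities may be assumed linearly bounded in the size of the game.

Let $p^*$ be an even number just above all priorities. Split each vertex in two. The first copy belongs to Even, keeps the priority, and leads to the second. The second has priority $p^*$ and keeps the owner and the outgoing edges. The winner is unchanged. Let $\nu$ be the resulting number of vertices.

The plant has a marker state *goal* and an unmarked deadlock *fail*. For each vertex $v$ it has states $v_0,\dots,v_{p(v)-1}$ and $\hat v$. Let $v_{p(v)}$ denote *goal* if $p(v)$ is even, and *fail* otherwise. The initial state is $v_0$ for the initial vertex $v$. The transitions are:

- At $v_i$, an uncontrollable event of rate $1/\lambda$ leads to $v_{i+1}$, and one of rate $1$ leads to $\hat v$.
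- As an exception, if $v_{i+1}$ is *fail*, the first event has rate $1$. The second is then the forcible event $f$, with $a_f=b_f=0$ and $c_f=\lambda$.
- If Even owns $v$, each edge $(v,v')$ gives a controllable event of rate $1$ from $\hat v$ to $v'_0$.
- If Odd owns $v$, these events are uncontrollable with rates in $[0,1]$. A further uncontrollable event of rate $1$ returns from $\hat v$ to $v_0$.

Put $\varepsilon=1/(1+\lambda)$. An entry into $v_0$ is absorbed before reaching $\hat v$ with probability at least $\varepsilon^{p(v)}$. Equality holds if $p(v)$ is even or $f$ is fully forced. In particular, there are almost surely finitely many entries.

Let $X$ and $Y$ be the sums of $\varepsilon^{p(v)}$ over the entries with even and odd priority, respectively. Then $\Pr[\textit{goal}]=\mathbb EX$ and $\Pr[\textit{fail}]\ge\mathbb EY$, with equality under full forcing.

Suppose that Even wins. The supervisor forces $f$ and enables only the edges of her positional strategy. The run cannot stall, so it is absorbed almost surely. The sequence of entered vertices decomposes into simple cycles and a simple path. Every cycle has an even least priority, including the returns at Odd's vertices. So a cycle contributes to $Y$ at most $\nu\varepsilon$ times its contribution to $X$. The simple path contributes at most $\nu\varepsilon$. Hence $Y\le\nu\varepsilon(1+X)$, and the risk is at most $2\nu\varepsilon$.

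Suppose that Odd wins. The disturbance gives rate $1$ to the edges of his positional strategy and rate $0$ to his other edges. Let $X'$ be $X$ without the entries caused by returns. A return has probability $1/2$ at each opportunity, so $\mathbb EX\le2\,\mathbb EX'$. The same decomposition gives $X'\le\nu\varepsilon(1+Y)$. Under every supervisor, $\Pr[\textit{goal}]\le4\nu\varepsilon$.

By Theorem 1, $\kappa(q_0)\ge1$ exactly when Even wins.

Finally, ideal preemption by $f$ makes *fail* unreachable. Every second entry has priority $p^*$, so enabling all events then reaches *goal* almost surely. ∎

These results apply beyond supervisory control. A *simple stochastic game* [11] has two sinks. Every other vertex has two successors and belongs to Min, to Max, or to chance. The value is the probability of reaching Max's sink under optimal play. The game is *stopping* if every pair of strategies reaches a sink almost surely.

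**Corollary 1.** Consider stopping simple stochastic games with $n$ vertices and rational probabilities written in binary. Approximating the value within a multiplicative factor $2\cdot16^n$ is polynomial-time Turing equivalent to solving parity games.

*Proof.* Let $p$ be the minimum of $1/2$ and the positive transition probabilities. A positive value is at least $p^n$, and the expected length of a play is at most $np^{-n}$. Put $\eta=p^{2n}/(2n)$.

Mark Min's sink. Make Min's edges controllable with rate $1$. Make the other edges uncontrollable, with rates equal to the probabilities at chance vertices and rates in $[\eta,1]$ at Max's vertices. The risk is at most the value. The disturbance can follow an optimal strategy of Max with error probability at most $\eta$ per move. So the risk is at least the value minus $\eta np^{-n}=p^n/2$, and hence at least half the value.

Take $\lambda=K=\Delta=2$ and $\operatorname{ord}z=\lfloor\log_2z\rfloor$. Then $A=16$, and the exponents are polynomially bounded. Theorems 1 and 4 give the approximation $2^{-\kappa(q_0)}$.

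Conversely, read the construction of Theorem 5 as a stochastic game. Each $v_i$ is a chance vertex, Even is Min, Odd is Max, and the returns are omitted. We may assume that the parity game has outdegree at most two. The value is at most $2\nu\varepsilon$ or at least $1-2\nu\varepsilon$, according to the winner. Since $n$ does not depend on $\varepsilon$, a choice of $\varepsilon$ with $O(n)$ bits lets the approximation separate the two cases. ∎

The factor does not depend on the bit length of the probabilities. The corollary is informative when that length is large, and says nothing new about games with only fair coins.

## VI. Ideal Forcing, Critical Gain and Stability

### A. Two time scales

Assume that $r^+(\sigma)\in\{0,-\infty\}$ for all events, that $r^-(\sigma)=1$ for forcible events, and that $r^-(\sigma)\in\{0,-\infty\}$ for the others. The *threats* of $q$ are its successors under events with $r^+=0$. A transition from $q$ is *usable in* a set $W$ if it stays in $W$ and either it is forcible, or it has $r^-=0$ and all threats of $q$ lie in $W$.

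Put $W_0=Q$. Let $W_{k+1}$ be the largest set $W\supseteq Q_m$ whose states have all their threats in $W_k$ and can reach $Q_m$ by transitions usable in $W$. Such sets are closed under union. Repeated backward search computes the largest one in time $O(n^2\Delta)$. The sequence $(W_k)$ is decreasing and becomes constant within $n$ rounds.

**Theorem 6.** Under these assumptions, $W_k=\{q:\kappa(q)\ge k\}$, so $\kappa$ is computable in polynomial time. If moreover all $a_\sigma$ and $b_\sigma$ have exponent $0$, then $\varphi(q_0)\to0$ if and only if $L_m(P)$ has a nonempty forcibly-controllable sublanguage.

*Proof.* Fix a ladder and put $U_k=\{q:\ell(q)\ge k\}$. We show $U_k\subseteq W_k$ by induction on $k$. The witness of an unmarked $q\in U_{k+1}$ crosses only heights at most $-k-1$. By (1), the threats of $q$ lie in $U_k$, and they lie in $U_{k+1}$ if the witness is not forcible. So the witnesses are usable in $U_{k+1}$. They lower the rank and hence lead to $Q_m$. Thus $U_{k+1}\subseteq W_{k+1}$.

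Conversely, fix $k$. Let layer $k$ be $W_k\setminus Q_m$, and let layer $i<k$ be $W_i\setminus W_{i+1}$. Give the unmarked states distinct ranks, starting with layer $k$ and ending with layer $0$. Within a layer $i\ge1$, order them by distance to $Q_m$ along transitions usable in $W_i$. Give height $-i$ to the step just below each state of layer $i$.

For $i\ge1$, the first transition of a shortest usable path lowers the rank across height $-i$. Threats rise across heights at most $1-i$, and at most $-i$ if that transition is not forcible. Hence (1) holds, and $\ell\ge k$ on $W_k$.

For the last statement, recall the definition in [2]. A language is forcibly-controllable if, after each of its prefixes, it either allows all eligible uncontrollable events, or allows only forcible events and at least one of them. The states visited by such a sublanguage of $L_m(P)$, together with $Q_m$, satisfy the conditions defining $W_1$. Conversely, if $q_0\in W_1$, the transitions usable in $W_1$ generate such a sublanguage. ∎

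### B. Critical gain

Let $R$ bound the finite exponents of the $a_\sigma$ and $b_\sigma$ in absolute value, and let $g_0\in[-R,R]$ be an integer upper bound on them. Suppose that all forcible events have gain $\lambda^g$ for a real number $g\ge g_0$.

**Theorem 7.** There is a threshold $g^*$ such that $\varphi(q_0)\to0$ for $g>g^*$, while $\varphi(q_0)$ is bounded away from $0$ for $g_0\le g<g^*$. The threshold is $g_0$, $\infty$, or a fraction $z/s$ with $|z|\le2nR$ and $1\le s<n$. It is computable in time polynomial in the size of the plant and $R$, with an oracle for parity games.

*Proof.* The proof of Theorem 1 applies to real exponents if heights are real and the rounding is omitted. So the risk tends to $0$ if some ladder has $\ell(q_0)>0$, and is at least $A^{-n}$ otherwise.

Given such a ladder, record its ranks, its witnesses, a highest step crossed by each witness, and its first step $i_0$ of nonnegative height, if there is one. There are finitely many records. A record yields a ladder with $\ell(q_0)>0$ whenever the heights satisfy:

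- $h_{i_0}\ge0$, and $h_i<0$ for $i\le\rho(q_0)$;
- the inequalities $h_i\ge h_{i'}+r^+(\sigma')-r^-(\sigma)$, where $i$ is the recorded step of a witness $\sigma$ and $i'$ is crossed upward by an event $\sigma'$ at the same state.

The original ladder satisfies these conditions. In the second group $i<i'$, so the system is acyclic. It is therefore solvable exactly when, along every chain of inequalities from $i_0$ to an index at most $\rho(q_0)$, the terms $r^+-r^-$ have a negative sum. Each such sum equals $z-sg$ for integers $|z|\le2nR$ and $0\le s<n$. This gives the threshold and its form.

To locate it, test one rational $g$ of denominator at most $2n^2$ in each interval determined by the candidates. Replacing $\lambda$ by a suitable root makes all exponents integers of polynomial size, and Theorem 4 applies. ∎

### C. Stability

Now let the plant run forever, without marker states, and let $T\subseteq Q$ be a target set. Define
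$$\psi_V=\sup_D\limsup_{s\to\infty}\frac1s\int_0^s\Pr\nolimits_{q_0}^{V,D}[q_t\notin T]\,dt,\qquad \psi=\inf_V\psi_V .$$
Put $B=(4n+2)R$ and $\theta=\lambda^{-(6n+3)R-1}$. Form a plant $P'$ by adding, at every state, an uncontrollable event of rate $\theta$. It leads from $T$ to a new marker state, and from $Q\setminus T$ to a new unmarked deadlock. Let $\kappa'$ be the value of $\kappa(q_0)$ in $P'$.

**Theorem 8.** If $\kappa'\le B$, then $\psi=\Theta(\lambda^{-\kappa'})$. Otherwise $\psi=0$ for all large $\lambda$. The same holds for $\psi_V$ if $V$ is state feedback with all $u_\sigma\in\{0,1\}$ that follows an optimal ladder of $P'$.

*Proof.* Call a supervisor or disturbance *simple* if it depends only on the state and uses only endpoints of the admissible intervals. Let $\chi$ be the indicator of $Q\setminus T$.

We first reduce to simple strategies. The probability of blocking in $P'$ is the discounted cost $\theta\int_0^\infty e^{-\theta t}\,\mathbb E\chi(q_t)\,dt$. By Fact 1, the equation $Hx+\theta(\chi-x)=0$ has a solution, and its greedy strategies are optimal for this cost.

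For the average cost we use Kohlberg's theorem [18]: a piecewise affine nonexpansive map $F$ of $\mathbb R^n$ has vectors $y,z$ with $F(y+sz)=y+(s+1)z$ for all $s\ge0$. Apply it to $x\mapsto x+(\chi+Hx)/\Lambda$ and rescale $z$. This gives $\chi+H(y+sz)=z$ for all $s\ge0$.

The greedy supervisor for $y+sz$ is the same for all large $s$. Under it, $\chi$ plus the drift of $y+sz$ is at most $z$. Letting $s$ grow shows that $z$ has nonpositive drift. By Dynkin's formula, the average cost is at most $z(q_0)$. Symmetrically, the greedy disturbance guarantees at least $z(q_0)$.

Both arguments also apply when a simple supervisor is fixed and $H$ is replaced by the maximal drift. All the quantities concerned are thus minimax values over simple strategies. It suffices to compare the two costs on the Markov chain of one simple pair.

In this chain, nonzero event rates lie in $[\lambda^{-R},2K\lambda^R]$, so each possible jump has probability $\Omega(\lambda^{-2R})$. A set containing one state of each recurrent class is reached in expected time at most $M=O(\lambda^{(2n+1)R})$. Let $z(q)$ be the average cost from $q$, and let $y(q)$ be the expected integral of $\chi-z$ until that set is reached. Then $|y|\le M$, the drift of $y$ is $z-\chi$, and the drift of $z$ is $0$. By Dynkin's formula, the two costs differ by at most $2\theta M=O(\lambda^{-B-1})$.

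If $z(q_0)>0$, some recurrent state outside $T$ is reached with probability $\Omega(\lambda^{-2nR})$. Its mean holding time is $\Omega(\lambda^{-R})$, and it is revisited within expected time $M$. Its stationary probability is therefore $\Omega(\lambda^{-(2n+2)R})$. Hence $z(q_0)$ is either $0$ or $\Omega(\lambda^{-B})$. Theorems 1 and 2, applied to $P'$, complete the proof. ∎

## VII. Case Study: A Buffer Operated for a Long Shift

We consider a simplified form of the manufacturing line in [2]. A machine uncontrollably delivers parts at rate $1$ to an initially empty buffer of capacity $C\ge1$. Removing a part is forcible, has gain $\lambda^g$, and never happens spontaneously. When the buffer is empty, the shift ends at rate $\lambda^{-L}$ and a marker state is reached. Overflow is an unmarked deadlock. Here $g$ and $L$ are positive integers.

Under ideal forcing, every capacity is sufficient. At finite gain, give rank $i+1$ to the state with $i$ parts, counting overflow as $i=C+1$. Choose
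$$h_1=L-Cg,\qquad h_{i+1}=-(C+1-i)\,g\quad(1\le i\le C+1).$$
The witness is the end of the shift at the empty buffer, and removal elsewhere. Condition (1) holds with equality, and the initial state has level $Cg-L$.

This can be checked directly. Under constant forcing, a visit to the state with one part leads to overflow before the buffer empties with probability $p=(1+\lambda^g+\dots+\lambda^{Cg})^{-1}$. The risk is $p/(p+\lambda^{-L})$. It increases with the initial number of parts, so constant forcing is optimal. Hence
$$\kappa(q_0)=\max(0,\,Cg-L),\qquad g^*=L/C .$$
For $\lambda=100$, $g=1$ and $L=2$, capacities $1$, $2$ and $3$ give risks of about $0.99$, $0.50$ and $0.01$.

The example also shows why a ladder records more than levels. Since $h_1>h_2$, the states with zero parts and one part have the same level. The certificate relies on the much smaller step between them.

## VIII. Conclusions

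For finite, fully observed plants with uncertain rates, ladders characterize the order of the risk achievable by forcing at finite gain. With exponents in unary, finding an optimal ladder is polynomial-time equivalent to solving parity games. Forcible-controllability is the first level of this theory when all spontaneous rates are of order one. With several time scales, ideal forcing can be too optimistic, and the required actuator speed can be computed.

The results determine exponents, not leading constants, and they operate on the explicit state space. Partial observation, ladders composed from plant components, and exponents written in binary are left open.

## References

[1] P. J. Ramadge and W. M. Wonham, "Supervisory control of a class of discrete event processes," *SIAM J. Control Optim.*, vol. 25, no. 1, 1987.

[2] M. Reniers and K. Cai, "Supervisory control theory with event forcing," *IEEE Trans. Autom. Control*, vol. 70, no. 5, pp. 3471–3477, 2025. Numbering refers to arXiv:2404.08469.

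[3] C. H. Golaszewski and P. J. Ramadge, "Control of discrete event processes with forced events," in *Proc. IEEE CDC*, 1987.

[4] B. A. Brandin and W. M. Wonham, "Supervisory control of timed discrete-event systems," *IEEE Trans. Autom. Control*, vol. 39, no. 2, 1994.

[5] Y. Tong and K. Cai, "Supervisory control with event forcing under partial observation," arXiv:2607.21040, 2026.

[6] S. Prajna, A. Jadbabaie, and G. J. Pappas, "A framework for worst-case and stochastic safety verification using barrier certificates," *IEEE Trans. Autom. Control*, vol. 52, no. 8, 2007.

[7] A. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," in *Proc. ECC*, 2019.

[8] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

[9] F. Delebecque and J.-P. Quadrat, "Optimal control of Markov chains admitting strong and weak interactions," *Automatica*, vol. 17, no. 2, 1981.

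[10] E. Solan, "Continuity of the value of competitive Markov decision processes," *J. Theoret. Probab.*, vol. 16, 2003.

[11] A. Condon, "The complexity of stochastic games," *Inf. Comput.*, vol. 96, no. 2, 1992.

[12] K. Chatterjee and N. Fijalkow, "A reduction from parity games to simple stochastic games," in *Proc. GandALF*, 2011.

[13] K. Chatterjee, M. Jurdziński, and T. A. Henzinger, "Simple stochastic parity games," in *Proc. CSL*, 2003.

[14] M. Jurdziński, "Small progress measures for solving parity games," in *Proc. STACS*, 2000.

[15] E. Dallal, D. Neider, and P. Tabuada, "Synthesis of safety controllers robust to unmodeled intermittent disturbances," in *Proc. IEEE CDC*, 2016.

[16] E. A. Emerson and C. S. Jutla, "Tree automata, mu-calculus and determinacy," in *Proc. FOCS*, 1991.

[17] C. S. Calude, S. Jain, B. Khoussainov, W. Li, and F. Stephan, "Deciding parity games in quasipolynomial time," in *Proc. STOC*, 2017.

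[18] E. Kohlberg, "Invariant half-lines of nonexpansive piecewise-linear transformations," *Math. Oper. Res.*, vol. 5, no. 3, 1980.
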